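# Stackelberg Independence with Open-Ended Entry

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the linear Stackelberg model with identical firms, a leader's quantity does not depend on who may follow, provided that entry must end by a known date. I remove this deadline. For every commonly known arrival process that ends with probability one, I find all first-period quantities and expected prices that arise in pure-strategy equilibria. Suppose that firms arrive one at a time and the continuation probabilities $\delta_t$ are bounded away from one. Then the equilibrium is unique exactly when $\sum_t2^{-t}\log(1/\delta_t)=\infty$, and the same criterion applies to Markov equilibria. Among continuous Markov rules that apply to every market size, it is unique exactly when $\liminf_t(\delta_1\cdots\delta_t)^{1/t}=0$. Continuity therefore restores independence under Poisson entry but not under geometric entry. If firms arrive in independent cohorts of size $K$ and observe individual quantities, all equilibria become competitive as the continuation probability tends to one if and only if $\mathbb E[K+1/K]\ge4$.

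*JEL*: C72, C73, D43, L13

*Keywords*: sequential games, Stackelberg leadership, random horizon, Markov equilibrium

## 1 Introduction

Does a market leader need to know when entry will end? Can a remote possibility of late entry change the capacity it builds today? Hinnosaar (2019) shows that with linear demand and identical firms, leaders ignore their beliefs about followers. This property, Stackelberg independence, lets an observer read the competitive quantity off the first entrant's choice. His result allows any arrival process, with one restriction: nobody arrives after some fixed period. The restriction excludes a Poisson or geometric number of entrants.

This paper asks whether the restriction matters. I keep the payoffs of the standard model and require only that entry ends with probability one. The familiar strategies remain an equilibrium, but there can be many others. I characterize the first-period quantities and expected prices of all pure-strategy equilibria when individual quantities are observed. For example, suppose that ten firms are sure to enter one after another and each further entry has conditional probability $10^{-100}$. Then the first firm can build anything from 5% to 95% of the competitive quantity. Nor does prolonged entry guarantee competitive prices. With a constant continuation probability tending to one, it does so for cohorts of four firms but not for cohorts of three.

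The main results say exactly when independence survives, assuming that the chance that entry stops is bounded away from zero in every period. There are two thresholds. Uniqueness among all equilibria requires, roughly, doubly exponentially thin tails, and the criterion is unchanged if firms react to past quantities only through the current margin. The second threshold concerns single entrants whose reactions to the margin are continuous and apply to every market size. In this class, independence fails if and only if the tail of the number of entrants is bounded below by an exponential.

The first threshold reflects the flatness of profits near their maximum. A reward of size $\varepsilon$ can move a quantity by about $\sqrt\varepsilon$, and that movement is a reward for the preceding firm. Repeated square roots make distant events important. The second threshold has a different source. Under continuous rules, the distortion in period $t+1$ is approximately a moving average of the distortion in period $t$, divided by the continuation probability. I show that, in a given equilibrium, averaging can shrink the distortion by at most a fixed factor per period. Small continuation probabilities then force it to explode.

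Sequential oligopolies with a bounded horizon are studied by Daughety (1990), Anderson and Engers (1992), and Hinnosaar (2018, 2019). Boyer and Moreaux (1986), Robson (1990), and Badev, Pavlov, and Zlatanov (2026) obtain competitive limits from such games. The closest antecedent of my first threshold is Bernheim and Dasgupta (1995), who study repeated games with vanishing discount factors. The square-root mechanism and the series with weights $2^{-t}$ are theirs. Here each firm moves only once, cohorts are random, and the criterion holds for Markov strategies, which create no intertemporal incentives in a repeated game. Markov multiplicity is known in other infinite-horizon models, both with step functions (Krusell and Smith, 2003) and with smooth strategies (Tsutsui and Mino, 1990). I know of no counterpart to the second threshold.

As for methods, the characterization uses the recursive approach of Abreu, Pearce, and Stacchetti (1990) and the one-period punishments of Abreu (1986). The Markov construction uses the Cournot potential of Monderer and Shapley (1996). For continuous equilibria, I index choices by the outcomes they induce, as in Hinnosaar (2018), and adapt the comparison idea behind Kolmogorov's (1939) inequality for derivatives to a nonlinear recursion.

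Section 2 solves the model, Section 3 treats competitive limits, and Section 4 gives the two thresholds. Section 5 discusses their scope. Appendix A contains all proofs.

## 2 The Model

Identical firms have marginal cost $c$ and face inverse demand $P(X)=a(\overline X-X)$, where $a>0$. The competitive quantity is $\overline X_c=\overline X-c/a>0$. Let $X_t$ be the cumulative quantity after period $t$, and call $y_t=\overline X_c-X_t$ the *residual*. The margin $P(X_t)-c$ equals $ay_t$.

Arrivals are an exogenous random finite sequence $(n_1,\dots,n_T)$ of positive integers. Its distribution is commonly known and $n_1$ is fixed, but $T$ need not be bounded. An *arrival history* $\omega=(n_1,\dots,n_t)$ is an initial segment with positive probability. After $\omega$, entry stops with probability $p(0|\omega)$. With probability $p(k|\omega)$, a cohort of $k\ge1$ firms arrives and the history becomes $\omega k$.

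Firms in period $t$ observe the arrival history and all earlier quantities. They simultaneously choose $x_i\ge0$ to maximize $\mathbb E[ax_iy_T]$. Equilibrium means pure-strategy subgame-perfect equilibrium. The *standard equilibrium* is

$$x_i=\frac{\max\{y_{t-1},0\}}{1+n_t}.\tag{1}$$

It is an equilibrium because, under (1), a residual $y_t\ge0$ leads to an expected final residual $w(\omega)y_t$, where $w(\omega)=\mathbb E\big[\prod_{t<s\le T}(1+n_s)^{-1}\mid\omega\big]>0$. This factor only scales the profits of a Cournot game.

**Definition 1.** Stackelberg independence holds in a class of equilibria if (1) is the only equilibrium in that class.

### 2.1 Example

Let firms arrive one at a time, each followed by another with probability $\delta\in(0,1)$. Consider the following rule. A firm builds the fraction $\frac{1-\delta}2$ of the residual if its predecessor did as prescribed, and the fraction $\frac{1+\delta}2$ otherwise.

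If a firm complies and leaves $y$, the expected final residual is $Hy$. If it deviates and leaves $y$, the expectation is $Ly$. Here

$$H=1-\delta+\delta\tfrac{1+\delta}2H=\frac2{2+\delta},\qquad L=1-\delta+\delta\tfrac{1-\delta}2H=(1-\delta^2)H.$$

A prescribed fraction $s$ is optimal if $s(1-s)H\ge L/4$, that is, if $\frac{1-\delta}2\le s\le\frac{1+\delta}2$. So the rule is an equilibrium, and the first firm can be assigned any fraction in this interval. At the lower end, the expected margin is $\frac{1+\delta}{2+\delta}a\overline X_c$. This exceeds the monopoly margin for every $\delta$.

### 2.2 Equilibria

For $r\in[-1,1]$, let

$$\phi_n(r)=\frac{1+r}{1+r+n(1-r)}.$$

For functions $0\le L\le H\le1$ on arrival histories with $H>0$, write $r=\sqrt{1-L/H}$ and consider the system

$$\begin{aligned}H(\omega)&=p(0|\omega)+\sum_{k\ge1}p(k|\omega)H(\omega k)\,\phi_k\big(r(\omega k)\big),\\ L(\omega)&=p(0|\omega)+\sum_{k\ge1}p(k|\omega)H(\omega k)\,\phi_k\big(-r(\omega k)\big).\end{aligned}\tag{2}$$

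**Proposition 1 (Characterization).** *Iterating (2) from $(L,H)\equiv(0,1)$ converges to a solution with $L>0$, whose intervals $[L,H]$ contain those of every other solution. Evaluate this solution at $\omega=(n_1)$.*

1. *First-period quantities arise in some equilibrium if and only if $y_1>0$ and each of them satisfies*
$$\frac{1-r}{1+r}\le\frac{x_i}{y_1}\le\frac{1+r}{1-r}.\tag{3}$$
2. *The expected equilibrium margins form the interval $\big[a\overline X_cH\phi_{n_1}(-r),\ a\overline X_cH\phi_{n_1}(r)\big]$.*
3. *The equilibrium is unique if and only if $r=0$.*

### 2.3 Properties

The number $r$ measures how much information is lost. A single leader can build any quantity between $\frac{1-r}2\overline X_c$ and $\frac{1+r}2\overline X_c$. A bounded horizon gives $r=0$. In the example, the solution is constant and satisfies $r^2=\delta r$, so $r=\delta$.

Sure entrants magnify the loss. If exactly one firm is certain to arrive in period $t+1$, then (2) gives $r_t^2=2r_{t+1}/(1+r_{t+1})$. Writing $r_t=1/\cosh\vartheta_t$ turns this into $\vartheta_t=\vartheta_{t+1}/2$. So if $m$ single entrants are certain and the example applies afterwards,

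$$r_1=\frac1{\cosh\big(2^{1-m}\operatorname{arcosh}(1/\delta)\big)}.$$

For $m=10$ and $\delta=10^{-100}$, this is about $0.906$, which gives the range quoted in the introduction.

## 3 Competitive Limits

Suppose that entry continues with probability $\delta\in(0,1)$ after each period, and that cohort sizes after the first are independent copies of a positive integer $K$. In the standard equilibrium, the expected margin vanishes as $\delta\to1$. Whether it does so in all equilibria depends on one moment of $K$.

**Proposition 2 (Competitive Limits).** *In this setting, as $\delta\to1$, the highest expected equilibrium margin converges to*

$$a\overline X_c\max\left\{0,\ 1-\frac{\mathbb E[K]}{4-\mathbb E[1/K]}\right\}.$$

*In particular, it vanishes if and only if $\mathbb E[K+1/K]\ge4$.*

For cohorts of one, two, and three firms, the limits are $\frac23$, $\frac37$, and $\frac2{11}$ of $a\overline X_c$. For four or more, the limit is zero. The proof also gives $r\ge\delta\,\mathbb E[4K/(K+1)^2]$, so the leader's quantity stays indeterminate even when the price becomes competitive.

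## 4 Necessary and Sufficient Conditions

The punishments above require firms to know what their predecessors built. Call an equilibrium *Markov* if each quantity is a function of the arrival history and the current residual, and the same functions form an equilibrium for every $\overline X_c>0$. With one entrant per period, a firm then needs to know only the date and the current margin.

Throughout this section I impose the following condition.

**Assumption 1.** There is $\eta>0$ such that $p(0|\omega)\ge\eta$ for every arrival history $\omega$.

### 4.1 Markov Strategies

**Proposition 3 (First Threshold).** *Under Assumption 1, the following are equivalent.*

1. *Stackelberg independence holds among all equilibria.*
2. *It holds among Markov equilibria.*
3. *Every infinite sequence $(n_1,n_2,\dots)$ whose initial segments $\omega_t$ are all arrival histories satisfies*
$$\sum_{t\ge1}2^{-t}\log\frac{n_{t+1}}{p(n_{t+1}|\omega_t)}=\infty.\tag{4}$$

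Thus one infinite sequence can destroy independence, although it has probability zero. Along that sequence, I construct strategies that follow (1) below a critical residual and jump at it. Each jump supports a jump one period earlier. The effect on prices can be large.

**Corollary 1.** *In the example of Section 2.1, for every $\delta$ and $\overline X_c$, some Markov equilibrium has an expected price at least as high as the monopoly price.*

### 4.2 Continuous Strategies

It is natural to ask whether ruling out jumps restores independence. Let one firm arrive in each period, and write $\delta_t=\Pr(T>t\mid T\ge t)$.

**Proposition 4 (Second Threshold).** *Suppose that one firm arrives in each period and Assumption 1 holds. Stackelberg independence holds among Markov equilibria that are continuous in the residual if and only if*

$$\liminf_{t\to\infty}\Pr(T\ge t)^{1/t}=0.$$

*If this condition fails, then for any given $\overline X_c$ there is a continuous Markov equilibrium, infinitely differentiable at positive residuals, with $x_1\ne\overline X_c/2$.*

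The table shows where independence holds for some arrival processes.

| Arrival process | All equilibria | Markov | Continuous Markov |
|---|---|---|---|
| $\delta_t=\exp(-\nu^t)$, $\nu\ge2$ | holds | holds | holds |
| $\delta_t=\exp(-\nu^t)$, $1<\nu<2$ | fails | fails | holds |
| $T-1$ Poisson | fails | fails | holds |
| $T$ geometric | fails | fails | fails |

**Mathematical intuition.** Averaging damps short oscillations strongly. A distortion could therefore survive small continuation probabilities if its oscillations became shorter over time. This is not obviously impossible, since each firm's reaction stretches and compresses the state space. The proof measures the distance needed to cross the range of the distortion once upward and once downward. Averaging cannot reduce this distance, and the change of coordinates adds to one crossing exactly what it takes from the other.

## 5 Discussion

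Linear demand and identical firms do not by themselves make leaders' choices informative. An observer also needs an assumption about the far tail of the arrival process, or a reason to select the standard equilibrium. For single entrants, continuous Markov behavior is such a reason under Poisson entry. Under geometric entry, even smoothness is not enough.

All results concern pure strategies and a common prior. The two thresholds use Assumption 1, whereas Propositions 1 and 2 need no such uniform bound. The uniqueness part of Proposition 4 also uses single entrants and rules defined for all market sizes. I have not determined the continuous threshold for larger cohorts, or for rules defined only up to one fixed $\overline X_c$.

## A Proofs

Normalize $a=1$. If $y_{t-1}\le0$, any positive quantity makes a loss, so nobody produces. If $y_{t-1}>0$, equilibrium play leaves $y_t\ge0$, since otherwise some firm would make a loss. All strategies constructed below prescribe zero at nonpositive residuals.

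### A.1 Proof of Proposition 1

*The recursion.* The function $\phi_n$ is increasing, and

$$H\phi_n(-r)=\frac{L}{(1+r)(n+1+(n-1)r)}.$$

Hence the interval $I_n(L,H)=[H\phi_n(-r),H\phi_n(r)]$ expands when $[L,H]$ expands. The iterates $[L^m,H^m]$ are therefore nested and contain every solution, including $L=H=w>0$. By dominated convergence, their limit solves (2).

The limit satisfies $L(\omega)\ge p(0|\omega)$ and $L(\omega)\ge p(k|\omega)L(\omega k)/(4k)$. Entry stops with positive probability after $\omega$ or some extension of it, so $L(\omega)>0$.

*Necessity.* I claim that in any equilibrium, after any period-$t$ choices leaving $y_t\ge0$, the expectation of $y_T$ lies in $[L^m(\omega)y_t,H^m(\omega)y_t]$. This holds for $m=0$. Assume it for $m$, and consider a cohort of size $n$ facing $y_{t-1}>0$.

If $L^m=0$, then $\mathbb Ey_T/y_{t-1}\in[0,H^m]=I_n(L^m,H^m)$. Otherwise, write $\mathbb Ey_T=vy_t$ with $v\in[L^m,H^m]$. Firm $i$ can deviate to $(x_i+y_t)/2$, so

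$$vx_iy_t\ge L^m(x_i+y_t)^2/4.\tag{5}$$

These inequalities force $y_t>0$. With $\rho=\sqrt{1-L^m/v}$, they are equivalent to $\frac{1-\rho}{1+\rho}\le\frac{x_i}{y_t}\le\frac{1+\rho}{1-\rho}$. Summing over the cohort gives $y_t/y_{t-1}\in[\phi_n(-\rho),\phi_n(\rho)]$, so

$$\mathbb Ey_T/y_{t-1}\in I_n(L^m,v)\subseteq I_n(L^m,H^m).$$

Averaging over arrivals proves the claim for $m+1$. The same argument with the limits $L,H$ shows that the analogue of (3) holds in every period, and that the margin lies in the stated interval.

*Sufficiency.* Prescribe any first-period quantities satisfying (3). Each later cohort produces equal quantities. It leaves the fraction $\phi_{n_t}(r(\omega))$ of the residual if the preceding cohort complied, and $\phi_{n_t}(-r(\omega))$ otherwise.

After compliance in period $t$, consider the process equal to $H(\omega_s)y_s$ for $t\le s\le T$ and to $y_T$ afterwards. By (2), it is a bounded martingale. Since $T$ is finite, $\mathbb Ey_T=H(\omega)y_t$. After a deviation leaving $y_t\ge0$, the second line of (2) then gives $\mathbb Ey_T=L(\omega)y_t$.

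Compliance is thus optimal exactly when (5) holds with $H,L$ in place of $v,L^m$. All prescribed quantities satisfy this condition. This proves part 1, and symmetric first-period quantities give the whole interval in part 2.

*Uniqueness.* Subtracting the two lines of (2) gives

$$H(\omega)r(\omega)^2=\sum_{k\ge1}p(k|\omega)H(\omega k)\frac{4k\,r(\omega k)}{(k+1)^2-(k-1)^2r(\omega k)^2}.\tag{6}$$

If $r=0$ initially, then $r=0$ at every arrival history. Thus $x_i=y_t$ whenever $y_{t-1}>0$, which is (1). If $r>0$ initially, part 1 gives a continuum of equilibria. ∎

### A.2 Proof of Proposition 2

The iterates do not depend on $\omega$. By (2) and (6), constant solutions are characterized by

$$H=\frac{1-\delta}{1-\delta\,\mathbb E\phi_K(r)},\qquad r^2=\delta rF(r),\qquad F(r)=\mathbb E\frac{4K}{(K+1)^2-(K-1)^2r^2}.$$

The function $F$ is continuous, nondecreasing, and convex on $[0,1]$, with $F(0)>0$ and $F(1)=1$. So $r=\delta F(r)$ has a unique root in $(0,1)$, and this root gives the widest solution. As $\delta\to1$, it increases to some $r^*$ with $F(r^*)=r^*$. Monotone convergence gives the left derivative

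$$F'(1)=\mathbb E\frac{(K-1)^2}{2K}=\tfrac12\mathbb E[K+1/K]-1.$$

If $r^*<1$, then $\mathbb E\phi_K(r^*)<1$, so $H\to0$. Convexity gives $F'(1)\ge1$, so the stated limit is also zero.

If $r^*=1$, then $\phi_{n_1}(r)\to1$. Since $F(r)>r$ at each root, $F'(1)\le1$, and hence $\mathbb EK<\infty$. Substituting $\delta=r/F(r)$ gives

$$\frac1H=1+r\left(1-\frac{1-F(r)}{1-r}\right)^{-1}\mathbb E\frac{K}{K+1-(K-1)r}.$$

Therefore

$$H\to\frac{1-F'(1)}{1-F'(1)+\mathbb EK/2}=1-\frac{\mathbb EK}{4-\mathbb E[1/K]}\ge0.\qquad∎$$

### A.3 Proofs of Proposition 3 and Corollary 1

By Proposition 1, uniqueness does not depend on $\overline X_c$. Hence statement 1 implies statement 2.

*Statement 3 implies statement 1.* Let $d=H-L=Hr^2\le1$. Since $1-r^2=L/H\ge\eta$ and $Hr\le\sqrt d$, equation (6) gives

$$d(\omega)\le\frac4\eta\sum_{k\ge1}\frac{p(k|\omega)}k\sqrt{d(\omega k)}.$$

By Hölder's inequality, $\sum_k(p(k|\omega)/k)^{2/3}\le(\sum_kk^{-2})^{1/3}<2$. So if $d(\omega)>0$, some $k$ satisfies

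$$d(\omega)\le\frac8\eta\left(\frac{p(k|\omega)}k\right)^{1/3}\sqrt{d(\omega k)}.$$

If the equilibrium is not unique, then $d(\omega_1)>0$. Choosing such a $k$ repeatedly gives an infinite sequence with

$$\log\frac1{d(\omega_t)}\ge\frac13\log\frac{n_{t+1}}{p(n_{t+1}|\omega_t)}-\log\frac8\eta+\frac12\log\frac1{d(\omega_{t+1})}.$$

The last term is nonnegative, so iterating shows that the series in (4) converges.

*Statement 2 implies statement 3.* Fix an infinite sequence of arrival histories $\omega_t$. Put $\delta_t=p(n_{t+1}|\omega_t)$ and $w_t=w(\omega_t)$, and define

$$b_t=w_t-\frac{\delta_tw_{t+1}}{1+n_{t+1}}\in[\eta,1-\delta_t],\qquad\kappa_{t+1}=\frac{\delta_tw_{t+1}}{(1+n_{t+1})w_t}\in(0,1).$$

**Lemma 1.** *Suppose that $\varepsilon_t>0$ and $\rho_t=\sqrt{\varepsilon_t/(1+\varepsilon_t)}$ satisfy, for all $t$,*

$$w_t(1+\varepsilon_t)\le1,\qquad\varepsilon_t\le\kappa_{t+1}\frac{\rho_{t+1}}{1-\rho_{t+1}}.\tag{7}$$

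*Then, for any given $\overline X_c$, some Markov equilibrium has*

$$y_1\ge\frac{(1+\rho_1)\overline X_c}{1+n_1},\qquad\mathbb Ey_T\ge\frac{w_1\overline X_c}{(1+n_1)(1-\rho_1)}.$$

*Proof.* Call a function $W_t$ on $[0,\infty)$ admissible if it is nondecreasing and right-continuous and $\eta z\le W_t(z)\le z$. Let $z_t(y)$ be the largest maximizer of the upper semicontinuous function $(y-z)^{n_t}W_t(z)$ on $[0,y]$, and let $R_t=W_t\circ z_t$.

For $y>0$, maximizers are interior. Since $\log(y-z)$ has strictly increasing differences, every selection of maximizers is nondecreasing. Hence the maximizer is unique outside a countable set of $y$. Limits of maximizers are maximizers, so $z_t$ and $R_t$ are nondecreasing and right-continuous. I seek admissible functions with

$$W_t(z)=b_tz+\delta_tR_{t+1}(z)\quad\text{for all }t.\tag{8}$$

The right-hand side is admissible whenever $W_{t+1}$ is.

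*Step 1: a solution gives an equilibrium.* At $\omega_t$, let the firms share $y-z_t(y)$ equally. At all other arrival histories, let them use (1). The probability of $\omega_m$ tends to zero, so iterating (8) shows that $W_t(z)$ is the expected final residual after leaving $z$. By the inequality of arithmetic and geometric means, the prescribed quantities maximize $(\prod_ix_i)W_t(y-\sum_ix_i)$. The maximum is positive, so each $x_i$ is a best response.

*Step 2: jumps propagate backward.* Say that $W_t$ *jumps at* $s>0$ if $W_t(z)=w_tz$ for $z<s$ and $W_t(s)\ge(1+\varepsilon_t)w_ts$. Suppose that it does, and drop the index $t$.

At $\hat y=(1+n)s/(1+\rho)$, the best choice below $s$ is $\hat y/(1+n)$. The ratio of the objective at $s$ to its value at that choice is at least

$$(1+\varepsilon)(1+\rho)(1-\rho/n)^n\ge(1+\varepsilon)(1-\rho^2)=1.$$

Thus $s'=\min\{y:z(y)\ge s\}$ lies in $(0,\hat y]$. For $y<s'$, we have $z(y)=y/(1+n)$. At $s'$,

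$$z(s')\ge\frac{(1+\rho)s'}{1+n},\qquad R(s')\ge(1+\varepsilon)ws\ge\frac{ws'}{(1+n)(1-\rho)}.\tag{9}$$

By (7), the function $W_{t-1}$ defined by (8) jumps at $s'$.

*Step 3: passage to the limit.* For each $m$, let $W^m_m(z)$ equal $w_mz$ below some $s$ and $(1+\varepsilon_m)w_mz$ from $s$ on. Define $W_t^m$ for $t<m$ by (8). The construction commutes with rescaling quantities. We can therefore choose $s$ so that (9) holds in period 1 with $s'=\overline X_c$.

By Helly's theorem and a diagonal argument, along a subsequence each $W_t^m$ converges to an admissible $W_t$ at its continuity points. Fix $y>0$ and a further subsequence with $z_t^m(y)\to\bar z$. Monotonicity and right-continuity give $\limsup R_t^m(y)\le W_t(\bar z)$. Approximating $z_t(y)$ from the right by continuity points shows that the lower limit of the maximal objectives is at least the maximal objective for $W_t$. Hence $\bar z$ is a maximizer for $W_t$, and $R_t^m(y)\to W_t(\bar z)$.

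So $R_t^m\to R_t$ outside a countable set. Equation (8) follows outside a countable set, and then everywhere by right-continuity. Since $z_1(\overline X_c)$ is the largest maximizer, both bounds in (9) pass to the limit. ∎

Now suppose that the series in (4) converges. Since $\kappa_{t+1}\ge\eta\delta_t/(2n_{t+1})$, the numbers

$$\varepsilon_t=\prod_{j\ge0}\kappa_{t+1+j}^{2^{-j}}$$

are positive. They satisfy $\varepsilon_t=\kappa_{t+1}\sqrt{\varepsilon_{t+1}}\le\kappa_{t+1}$. Condition (7) holds because $w_t(1+\kappa_{t+1})\le b_t+\delta_t\le1$ and $\sqrt\varepsilon\le\rho/(1-\rho)$. Lemma 1 gives a Markov equilibrium different from (1), which proves Proposition 3.

For Corollary 1, we have $w=2(1-\delta)/(2-\delta)$ and $\kappa=\delta/2$. Take $\varepsilon=\delta^2/(4(1-\delta))$, so that $\rho=\delta/(2-\delta)$. Then $w(1+\varepsilon)=1-\delta/2$, and the second condition in (7) holds with equality. Lemma 1 gives $\mathbb Ey_T\ge\overline X_c/2$. ∎

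### A.4 Proof of Proposition 4

If $T$ is bounded, Proposition 3 gives uniqueness. So assume that $0<\delta_t\le1-\eta$ for all $t$.

**A change of variables.** Fix a continuous Markov equilibrium. When firm $t$ faces $y>0$, let $z_t(y)$ be the residual it leaves and $R_t(y)$ the expected final residual. Then

$$R_t=(1-\delta_t)z_t+\delta_tR_{t+1}\circ z_t.\tag{10}$$

Iterating expresses $R_t$ as a locally uniform limit of continuous functions, so it is continuous. Producing $y/2$ earns at least $\eta y^2/4$, so $\eta y/4\le R_t(y)\le z_t(y)\le y$.

The profit $\pi_t(y)=(y-z_t(y))R_t(y)$ satisfies $\pi_t(y')\ge\pi_t(y)+(y'-y)R_t(y)$ for all $y'>0$. Indeed, either leaving $z_t(y)$ is feasible at $y'$, or the right-hand side is negative. Hence $\pi_t$ is convex, $R_t$ is nondecreasing, and $\pi_t(y)=\int_0^yR_t$. Integration by parts gives

$$z_t(y)R_t(y)=\int_0^ys\,dR_t(s).$$

In particular, $z_t$ is nondecreasing. It maps $(0,\infty)$ onto itself.

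Regard the equilibrium residuals as functions of $\xi=y_0\in(0,\infty)$, and define

$$u_t=2\log R_t(y_{t-1}),\qquad A_t=\frac{y_{t-1}}{2R_t(y_{t-1})},\qquad B_t=\frac{y_t}{R_t(y_{t-1})}.$$

Then $A_t\in[1/2,2/\eta]$. The integral identity becomes

$$B_t(\xi)=e^{-u_t(\xi)}\int_0^\xi A_t\,de^{u_t},\qquad\text{so}\qquad dB_t=(A_t-B_t)\,du_t.\tag{11}$$

Equation (10) becomes

$$B_t=\beta_t(A_{t+1}),\qquad u_{t+1}=u_t+\gamma_t(A_{t+1}),\tag{12}$$

where

$$\beta_t(v)=\frac{2v}{2(1-\delta_t)v+\delta_t},\qquad\gamma_t(v)=-2\log\big(2(1-\delta_t)v+\delta_t\big).$$

On $[1/2,2/\eta]$, the denominator lies in $[1,4/\eta]$. With $\Lambda=16/\eta^2$, this gives

$$2\delta_t/\Lambda\le\beta_t'\le2\delta_t,\qquad|\gamma_t'|\le4.\tag{13}$$

**Crossing densities.** A *curve* is a pair $(u,A)$ of continuous functions of $\xi$, with $A$ bounded and $u$ nondecreasing onto $\mathbb R$. *Distance* means the change in $u$. Write $A_-=\inf A$ and $A_+=\sup A$. For a function $\mu$, write $\mu[v,v']=\int_v^{v'}\mu$.

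A *crossing density* is an integrable function $\mu=\mu^++\mu^-$ on $(A_-,A_+)$, with $\mu^\pm\ge0$, that has the following property. As $\xi$ increases, every rise of $A$ from $v$ to $v'$ takes distance at least $\mu^+[v,v']$, and every fall from $v'$ to $v$ takes distance at least $\mu^-[v,v']$. Any nonnegative measurable function below a crossing density is again one.

The *mass* of $\mu$ is $\mu[A_-,A_+]$. Call $\mu$ *$C$-regular* if $\mu(v)\le C(\mu(v_1)+\mu(v_2))$ whenever $v_1<v<v_2$.

**Lemma 2.** *Let $(u,A)$ have a crossing density $\mu$ of mass $\ell>0$. Define $B$ by (11), and put $\Delta=B_+-B_-$.*

*(a) We have*
$$\Delta\ge(v-B_+)\big(1-e^{-\mu[v,A_+]}\big)\ \text{ for }v\in[B_+,A_+],\qquad\Delta\ge(B_--v)\big(1-e^{-\mu[A_-,v]}\big)\ \text{ for }v\in[A_-,B_-].$$
*In particular, $\Delta>0$.*

*(b) If $\ell\le1$, then $(u,B)$ has an $e$-regular crossing density of mass $\ell$.*

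*Proof.* Since $B$ is an average of $A$, we have $A_-\le B_-\le B_+\le A_+$. For $\alpha\in[B_-,A_+]$, define

$$f(\alpha)=B_-+\int_{B_-}^\alpha\big(1-e^{-\mu^+[v,\alpha]}\big)dv,\qquad g(\alpha)=B_+-\int_{B_+}^{\max\{\alpha,B_+\}}\big(e^{\mu^-[v,\alpha]}-1\big)dv.$$

I claim that

$$f(A)\le B\le g(A)\quad\text{wherever }A\ge B_-.\tag{14}$$

Fix a point with $A=\alpha\ge B_-$ and $B=b$, and measure $u$ from that point. Regard $A$ and $B$ as functions of $u$. This defines $A$ outside a countable set, and $B$ is Lipschitz.

For $v<\alpha$, we have $A(-\sigma)>v$ when $0<\sigma<\mu^+[v,\alpha]$. Integrating (11) backward over the distance $S=\mu^+[B_-,\alpha]$ gives

$$b-B_-\ge\int_0^S(A(-\sigma)-B_-)e^{-\sigma}d\sigma\ge\int_{B_-}^\alpha\int_0^{\mu^+[v,\alpha]}e^{-\sigma}d\sigma\,dv=f(\alpha)-B_-.$$

If $\alpha\le B_+$, the upper bound in (14) is trivial. Otherwise, $A(\sigma)>v$ when $0<\sigma<\mu^-[v,\alpha]$. Integrating forward over $S=\mu^-[B_+,\alpha]$ and using $B(S)\le B_+$ gives

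$$B_+-b\ge\int_0^S(A(\sigma)-B_+)e^\sigma d\sigma\ge B_+-g(\alpha).$$

This proves (14). Letting $A$ approach $A_+$ gives $f(A_+)\le g(A_+)$, an inequality that is trivial if $A_+=B_-$. Since $(1-e^{-s})+(e^{s'}-1)\ge1-e^{-s-s'}$ for $s,s'\ge0$, it follows that

$$\Delta\ge\int_{B_+}^{A_+}\big(1-e^{-\mu[v,A_+]}\big)dv.$$

This yields the first bound in (a). The second follows by considering $(u,-A)$. If $\Delta=0$, the two bounds would force $\ell=0$.

For (b), take $b\in(B_-,B_+)$. Let $\bar\alpha(b)$ be the largest $\alpha$ with $f(\alpha)\le b\le g(\alpha)$, and put $\Gamma(b)=\bar\alpha(b)-b$. Because $f(b)<b<g(b)$, the function $\Gamma$ is positive and locally bounded away from zero. By (14), $dB/du\le\Gamma(B)$ almost everywhere on $\{B_-<B<B_+\}$. So $1/\Gamma$ is a valid density for rises of $B$.

The functions $f$ and $g$ are monotone and absolutely continuous. They satisfy $f'=(\alpha-f)\mu^+$ and, above $B_+$, $g'=-(\alpha-g)\mu^-$. Since $f(A_+)\le g(A_+)$, we have $\bar\alpha(f(\alpha))=\alpha$ where $f'>0$ and $\bar\alpha(g(\alpha))=\alpha$ where $g'<0$. Substituting $b=f(\alpha)$ below $f(A_+)$ and $b=g(\alpha)$ above $g(A_+)$ gives

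$$\int_{B_-}^{B_+}\frac{db}{\Gamma(b)}\ge\mu^+[B_-,A_+]+\mu^-[B_+,A_+].$$

To check regularity, let $b_1<b<b_2$. Above $f(A_+)$, the function $\bar\alpha$ is nonincreasing, so $b\ge f(A_+)$ implies $\Gamma(b)\ge\Gamma(b_2)$. Below $f(A_+)$, it is nondecreasing, and

$$\Gamma=\bar\alpha-f(\bar\alpha)=\int_{B_-}^{\bar\alpha}e^{-\mu^+[v,\bar\alpha]}dv\in\big[(\bar\alpha-B_-)/e,\ \bar\alpha-B_-\big].$$

So $b<f(A_+)$ implies $\Gamma(b)\ge\Gamma(b_1)/e$. Thus $1/\Gamma$ is $e$-regular.

The same argument for $(u,-A)$ gives an $e$-regular density for falls of $B$, with mass at least $\mu^-[A_-,B_+]+\mu^+[A_-,B_-]$. The sum of the two densities is $e$-regular and has mass at least $\ell$. If its mass exceeds $\ell$, take its minimum with a suitable constant. This preserves regularity. ∎

**Lemma 3.** *If $\mu$ is a crossing density for $(u_t,B_t)$, then $\tilde\mu=(\mu\circ\beta_t)\beta_t'$ is one for $(u_{t+1},A_{t+1})$, with the same mass. If $\mu$ is $e$-regular, then $\tilde\mu$ is $e\Lambda$-regular.*

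*Proof.* Define $\tilde\mu^\pm$ in the same way. By (12), the crossing inequalities for $(u_{t+1},A_{t+1})$ hold with the signed densities $\tilde\mu^++\gamma_t'$ and $\tilde\mu^--\gamma_t'$.

They also hold with the positive parts of these densities. During a rise, the value of $u_{t+1}$ at the first passage through level $v$ is nondecreasing in $v$. Its derivative is therefore at least $\max\{\tilde\mu^++\gamma_t',0\}$ almost everywhere, and its total increase is at least the integral of its derivative. Falls are treated in the same way.

The two positive parts sum to at least $\tilde\mu$, so $\tilde\mu$ is a crossing density. Its mass is unchanged by substitution, and regularity follows from (13). ∎

**Uniqueness.** If every $A_t$ is constant, every $R_t$ is linear and each firm's unique best response is (1). So suppose that $A_{t_0}$ is not constant. I show that $\Pr(T\ge t)$ is then bounded below by an exponential.

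Since $y_{t_0-1}$ is nondecreasing in $\xi$, a fall of $A_{t_0}$ from $v'$ to $v$ takes distance at least $2\log(v'/v)$. A multiple of $2/v$ is therefore a $1$-regular crossing density of some mass $\ell\in(0,1]$. Put $C=e\Lambda$. By Lemmas 2 and 3, every $(u_t,A_t)$ with $t\ge t_0$ has a $C$-regular crossing density of the same mass $\ell$.

Let $D_t>0$ and $\Delta_t>0$ be the lengths of the ranges of $A_t$ and $B_t$. By (13),

$$\Delta_t\le2\delta_tD_{t+1}.\tag{15}$$

Fix $t\ge t_0$, drop the index, and let $m=\min\{A_+-B_+,B_--A_-\}$. Suppose that $m\ge\Delta$. The interval $J=[B_--m/2,B_++m/2]$ has length at most $2m$, and it is flanked within $[A_-,A_+]$ by two intervals of length $m/2$. Averaging the regularity inequality over these intervals shows that the mass of $J$ is at most $4C$ times the mass outside it. One side of $J$ thus has mass at least $\ell/(2+8C)$. Lemma 2(a) gives

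$$\Delta\ge\tfrac m2\big(1-e^{-\ell/(2+8C)}\big).$$

So, whether or not $m\ge\Delta$, we have $m+\Delta\le C_1\Delta$ for a constant $C_1$ independent of $t$.

By (11), $dB/du$ lies between $A_--B_+$ and $A_+-B_-$. One of these bounds has absolute value $m+\Delta$. Hence the constant $1/(C_1\Delta_t)$ is a crossing density for $(u_t,B_t)$. By Lemma 3, (13), and (15), the constant $1/(C_1\Lambda D_{t+1})$ is one for $(u_{t+1},A_{t+1})$.

In period $t+1$, either $\Delta_{t+1}\ge D_{t+1}/2$, or one of the intervals $[B_+,A_+]$ and $[A_-,B_-]$ has length at least $D_{t+1}/4$. In the latter case, apply Lemma 2(a) at its midpoint. Both cases give

$$\Delta_{t+1}\ge C_2D_{t+1},\qquad C_2=\tfrac18\big(1-e^{-1/(8C_1\Lambda)}\big)>0.$$

Together with (15), this yields $\delta_t\ge\frac{C_2}2D_t/D_{t+1}$ for all $t>t_0$. Since $D_{t+1}\le2/\eta$,

$$\prod_{s=t_0+1}^t\delta_s\ge\frac{\eta D_{t_0+1}}2\left(\frac{C_2}2\right)^{t-t_0}.$$

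Therefore $\liminf_t\Pr(T\ge t)^{1/t}>0$.

**Multiplicity.** Conversely, suppose that this lower limit is positive. Choose $\theta\in(0,1)$ with $\Pr(T\ge t)\ge\theta^{t-1}$ for all $t$, and put

$$\tau=\frac\theta\Lambda,\qquad\lambda_t=\frac{\theta^{t-1}}{8\Pr(T\ge t)}\le\frac18.$$

Then $\tau\lambda_t=\delta_t\lambda_{t+1}/\Lambda$. The standard equilibrium corresponds to the constants $A_t=B_t=1/w_t\in[1,1/\eta]$, which satisfy $\beta_t(1/w_{t+1})=1/w_t$.

I solve (11) and (12) forward, with smooth $\tau$-periodic functions of $u$. Start from

$$A_1(u)=\zeta+\frac\tau{16\pi}\sin\frac{2\pi u}\tau,\qquad\zeta\in\mathbb R,$$

so that $|A_1'|\le\lambda_1$. Suppose that $|A_t'|\le\lambda_t$ and that $A_t$ takes the value $1/w_t$. Set $B_t(u)=\int_0^\infty A_t(u-\sigma)e^{-\sigma}d\sigma$. Both $|B_t-1/w_t|$ and $|B_t'|=|A_t-B_t|$ are at most $\tau\lambda_t$.

By (13), $\hat A=\beta_t^{-1}(B_t)$ is well defined, and both $|\hat A-1/w_{t+1}|$ and $|\hat A'|$ are at most $\lambda_{t+1}/2$. The map $\hat u(u)=u+\gamma_t(\hat A(u))$ then has derivative at least $1/2$. So $A_{t+1}(\hat u(u))=\hat A(u)$ defines a smooth $\tau$-periodic function with $|A_{t+1}'|\le\lambda_{t+1}$.

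The construction stops if some $A_t$ misses the value $1/w_t$. Call $\zeta$ *high* if it stops with $A_t>1/w_t$, and *low* if it stops with $A_t<1/w_t$. Large values of $\zeta$ are high and very negative ones are low.

If $A_s\le1/w_s$ everywhere, the same inequality holds at all later steps. So if $\zeta$ stops high at step $t$, every earlier $A_s$ exceeds $1/w_s$ somewhere. Each step is continuous in the uniform norm, so nearby values of $\zeta$ stop high by step $t$. Thus the high values form an open set, and likewise the low values. Since $\mathbb R$ is connected, there is a $\zeta$ for which the construction never stops.

Fix this $\zeta$. Since $A_t\ge1/2$ and $|A_t'|\le1/8$, the map $u\mapsto y=2A_t(u)e^{u/2}$ is an increasing diffeomorphism onto $(0,\infty)$. Define

$$z_t(y)=B_t(u)e^{u/2},\qquad R_t(y)=e^{u/2}\le y.$$

By construction, $z_t(y)=2A_{t+1}(\hat u)e^{\hat u/2}$. Hence $z_t$ takes every positive value, and (10) holds.

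Given the continuation $R_{t+1}$, a firm that faces $y$ and leaves $B_t(u)e^{u/2}$ earns $ye^{u/2}-B_t(u)e^u$. This payoff tends to zero as $u\to-\infty$, and its derivative is

$$\tfrac12e^{u/2}\big(y-2A_t(u)e^{u/2}\big).$$

So $z_t(y)$ is the global maximizer. It earns a positive profit, and therefore $0<z_t(y)<y$. Because $R_t(y)\le y$ and $T$ is finite, iterating (10) shows that $R_t$ is the true expected final residual. These strategies are thus a continuous Markov equilibrium, smooth for $y>0$.

Finally, $A_1$ is not constant, so $B_1\ne A_1$ somewhere. At such a point, $z_1(y)/y=B_1/(2A_1)\ne1/2$. Rescaling all quantities places this point at $y=\overline X_c$. ∎
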